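# A least squares proof of the oracle property of the sparse envelope estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Su et al. (2016) showed that the sparse envelope estimator is $\sqrt n$-consistent, finds the inactive responses, and has the same limiting distribution as an oracle that knows them in advance. We give a short, self-contained proof of this result. The envelope objective function is, up to an additive constant, exactly $\log|I+RR^{\mathrm T}|$, where the residual matrix $R$ vanishes at the true parameters. The oracle property therefore follows from the normal equations of a linear least squares problem. No second derivatives, Fisher information, generalized inverses or theory of overparameterized models are needed. The proof also covers all global minimizers, and gives the influence function without normality.

*Some key words:* Envelope model; Group lasso; Least squares; Oracle property; Response variable selection.

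## 1. Introduction

### 1·1. Background

Our setting is the regression of a response $Y\in\mathbb R^r$ on a random predictor $X\in\mathbb R^p$,

$$Y=\alpha+\beta(X-\mu_X)+\varepsilon. \tag{1}$$

Here $X$ and $\varepsilon$ are independent, with means $\mu_X$ and $0$ and positive-definite covariance matrices $\Sigma_X$ and $\Sigma$. The data are $n$ independent copies of $(X,Y)$, and the model is fixed as $n\to\infty$.

The envelope model of Cook et al. (2010) reduces the variance of estimators of $\beta$ by discarding linear combinations of $Y$ that are immaterial to the regression. Su et al. (2016) added a group lasso penalty in order to select responses. Their main result, Theorems 2–4 of that paper, is that the resulting estimator has the oracle property. Analogous results have since been obtained for partial least squares (Zhu & Su, 2020) and reduced-rank regression (Guo et al., 2023).

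The proof of Su et al. (2016) expands three log-determinants to second order, and cites Cook et al. (2010) and Shapiro (1986) for positivity of the resulting quadratic form. It then repeats the expansion on a finer scale around the oracle estimator. The distribution of the oracle estimator is derived separately, from Shapiro's theory of overparameterized models and a Moore–Penrose inverse calculation.

In this paper these steps are replaced by one determinant identity and the injectivity of one linear map. The identity has two close antecedents. Cook & Zhang (2016, § 3.1) split the unpenalized objective function into two parts, one for each defining property of an envelope, and proved Fisher consistency and $\sqrt n$-consistency of its minimizer. Cook et al. (2016, Proposition 2.2), when constructing starting values, used what amounts to our identity for subspaces spanned by eigenvectors of the residual covariance matrix. We need it for every subspace. Our selection step is the usual stationarity argument, as in Fan & Li (2001) and Su et al. (2016), and the linearization is that of nonlinear least squares (Jennrich, 1969).

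For a matrix $G$, write $P_G$ for the orthogonal projection onto its column space and $Q_G=I-P_G$. We put $\langle U,V\rangle=\operatorname{tr}(U^{\mathrm T}V)$ and $\|U\|=\langle U,U\rangle^{1/2}$, for vectors as well as matrices. The matrix $[U,V]$ has $U$ and $V$ side by side. Column stacking is denoted by vec and the Kronecker product by $\otimes$.

### 1·2. Envelopes

The envelope is the smallest subspace of $\mathbb R^r$ that contains $\operatorname{span}(\beta)$ and reduces $\Sigma$. Since $\Sigma$ is symmetric, a subspace reduces $\Sigma$ exactly when $\Sigma$ maps it into itself. Let the envelope have known dimension $u$ and orthonormal basis $\Gamma\in\mathbb R^{r\times u}$. Then

$$\beta=\Gamma\eta,\qquad \Sigma\Gamma=\Gamma\Omega, \tag{2}$$

with $\Omega$ positive definite, and $Q_\Gamma$ commutes with all powers of $\Sigma$.

Let $b$ be the ordinary least squares estimator of $\beta$. Let $S$, $S_X$ and $S_Y$ be the sample covariance matrices, with divisor $n$, of the residuals, $X$ and $Y$. They satisfy $S_Y=S+bS_Xb^{\mathrm T}$. We work on the event, whose probability tends to 1, that they are positive definite. For $G\in\mathbb R^{r\times u}$ of rank $u$, the envelope objective function is

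$$L(G)=-2\log|G^{\mathrm T}G|+\log|G^{\mathrm T}SG|+\log|G^{\mathrm T}S_Y^{-1}G|.$$

It depends only on $\operatorname{span}(G)$.

To recall its origin, let $[G,H]$ be orthogonal. If $\operatorname{span}(G)$ is taken as the envelope, the normal likelihood factors into a regression of $G^{\mathrm T}Y$ on $X$ and a constant-mean model for $H^{\mathrm T}Y$. It is maximized at $\beta=P_Gb$, and the maximized loglikelihood is a constant minus $(n/2)(\log|G^{\mathrm T}SG|+\log|H^{\mathrm T}S_YH|)$. This is a constant minus $nL(G)/2$, by the Schur complement formula

$$|G^{\mathrm T}S_Y^{-1}G|=|H^{\mathrm T}S_YH|/|S_Y|. \tag{3}$$

## 2. Sparse envelope estimator

### 2·1. Formulation

A response is active if its row of $\Gamma$ is nonzero, and inactive otherwise. As in Su et al. (2016), the responses are ordered so that the first $q$ are the active ones and the top $u\times u$ block $\Gamma_1$ of $\Gamma$ is nonsingular. A subscript $\mathcal A$ on $\Gamma$, $\beta$ or an estimator of $\beta$ indicates the first $q$ rows. Choose $\Gamma_{\mathcal A,0}$ so that $[\Gamma_{\mathcal A},\Gamma_{\mathcal A,0}]$ is orthogonal, and write

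$$\Gamma=\begin{pmatrix}\Gamma_{\mathcal A}\\0\end{pmatrix},\qquad \Phi=\begin{pmatrix}\Gamma_{\mathcal A,0}\\0\end{pmatrix}\in\mathbb R^{r\times(q-u)},\qquad G_A=\begin{pmatrix}I_u\\A\end{pmatrix},$$

where $A\in\mathbb R^{(r-u)\times u}$ has rows $a_i^{\mathrm T}$. The true value $A^*$ is defined by $\Gamma=G_{A^*}\Gamma_1$, so $a_i^*\ne0$ if and only if $i\le q-u$.

The sparse envelope estimator is $\hat\beta=\hat Pb$, where $\hat P$ projects onto $\operatorname{span}(G_{\hat A})$ and $\hat A$ minimizes

$$f(A)=L(G_A)+J(A),\qquad J(A)=\sum_{i=1}^{r-u}\lambda_i\|a_i\|,\qquad \lambda_i\ge0.$$

Put $\lambda_{\max,n}=\max_{i\le q-u}\lambda_i$ and $\lambda_{\min,n}=\min_{i>q-u}\lambda_i$. An empty maximum is $0$, an empty minimum is $\infty$, and terms involving empty matrices are omitted. The $\lambda_i$ may depend on the data, in which case the conditions on them are to hold in probability.

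The oracle estimator is $\hat\beta_O=\hat P_Ob$, where $\hat P_O$ projects onto a minimizer of $L$ over the compact set of $u$-dimensional subspaces of $\mathbb R^q\times\{0\}$. By § 1·2, it is the normal maximum likelihood estimator when the inactive responses are known. Its first $q$ rows form the estimator $\hat\beta_{\mathcal A,O}$ of Su et al. (2016).

To state its variance, partition the covariance matrix of $\Phi^{\mathrm T}\varepsilon$ and the last $r-q$ elements of $\varepsilon$ as

$$\tilde\Omega_0=\begin{pmatrix}\tilde\Omega_{0,\mathcal A}&\tilde\Omega_{0,\mathcal{AI}}\\ \tilde\Omega_{0,\mathcal{AI}}^{\mathrm T}&\tilde\Omega_{0,\mathcal I}\end{pmatrix}.$$

Let $\tilde\Omega_{0,\mathcal A|\mathcal I}=\tilde\Omega_{0,\mathcal A}-\tilde\Omega_{0,\mathcal{AI}}\tilde\Omega_{0,\mathcal I}^{-1}\tilde\Omega_{0,\mathcal{AI}}^{\mathrm T}$ and

$$T=(\eta\Sigma_X\eta^{\mathrm T}+\Omega)\otimes\tilde\Omega_{0,\mathcal A|\mathcal I}^{-1}+\Omega^{-1}\otimes\tilde\Omega_{0,\mathcal A}-2I_u\otimes I_{q-u}.$$

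### 2·2. Least squares form of the objective function

The span of $G$ reduces $\Sigma$ when $Q_G\Sigma G=0$, and contains $\operatorname{span}(\beta)$ when $Q_G\beta=0$. We collect the standardized sample residuals of these two equations in

$$R(G)=S^{-1/2}Q_G\big[\,SG(G^{\mathrm T}SG)^{-1/2},\ bS_X^{1/2}\,\big].$$

The matrix $R(G)R(G)^{\mathrm T}$, and hence $\|R(G)\|$, depends only on $\operatorname{span}(G)$. All proofs are in the Appendix.

**Proposition 1.** *For every $G\in\mathbb R^{r\times u}$ of rank $u$,*

$$L(G)=\log|I_r+R(G)R(G)^{\mathrm T}|+\log|S|-\log|S_Y|.$$

Proposition 1 shows that $L$ behaves like a sum of squares. Indeed, applying $1+\sum x_k\le\prod(1+x_k)\le\exp(\sum x_k)$ to the eigenvalues of $RR^{\mathrm T}$ gives

$$\log(1+\|R\|^2)\le\log|I_r+RR^{\mathrm T}|\le\|R\|^2. \tag{4}$$

The role of the design matrix is played by the linear map

$$M(D)=\Sigma^{-1/2}\big[\,(D\Omega-\Sigma D)\Omega^{-1/2},\ D\eta\Sigma_X^{1/2}\,\big],\qquad D\in\mathbb R^{r\times u}.$$

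Define the matrix $K$ by $K\operatorname{vec}(Z)=\operatorname{vec}\{M(\Phi Z)\}$ for $Z\in\mathbb R^{(q-u)\times u}$. We measure distance from the envelope by $d(G)=\|Q_G\Gamma\|=\|P_G-P_\Gamma\|/\sqrt2$.

**Proposition 2.** *(a) The map $M$ is one-to-one.*

*(b) There is a constant $C$ such that $d(G)\le C(\|Q_G\Sigma P_G\|+\|Q_G\beta\|)$ for all $G$ of rank $u$.*

*(c) The matrix $T$ equals $K^{\mathrm T}K$ and is positive definite.*

Part (a) is the only place where minimality of the envelope is used. Its proof is the invariant subspace argument familiar from controllability of linear systems (Kalman, 1963). Part (b) says that a subspace which nearly solves the two equations is near the envelope. It is deduced from (a) by the Sylvester equation device of Davis & Kahan (1970), but needs no gap between eigenvalues.

### 2·3. Theoretical properties

Theorems 1–3 below contain, respectively, Theorems 2–4 of Su et al. (2016).

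**Theorem 1.** *In the model of § 2·1, suppose that $E\|\varepsilon\|^4<\infty$ and $n^{1/2}\lambda_{\max,n}\to0$. With probability tending to 1, $f$ attains its global minimum. For any choice of global minimizers, $\hat A-A^*$, $\hat P-P_\Gamma$ and $\hat\beta-\beta$ are $O_p(n^{-1/2})$. So is $\hat P_O-P_\Gamma$.*

The original statement asserts this rate for some local minimizer. The next two theorems apply to every local minimizer having this rate, and so to the global ones in particular.

**Theorem 2.** *Suppose in addition that $n^{1/2}\lambda_{\min,n}\to\infty$. Let $\hat A$ be any sequence of local minimizers of $f$ with $\hat P-P_\Gamma=O_p(n^{-1/2})$. With probability tending to 1, $\hat a_i\ne0$ for all $i\le q-u$ and $\hat a_i=0$ for all $i>q-u$.*

For the limiting distribution, define

$$e=\Sigma^{-1/2}Q_\Gamma\varepsilon,\qquad w=\begin{pmatrix}\Omega^{-1/2}\Gamma^{\mathrm T}\varepsilon\\ \Sigma_X^{-1/2}(X-\mu_X)\end{pmatrix},$$

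$$\psi=\{\Sigma_X^{-1}(X-\mu_X)\}\otimes(\Gamma_{\mathcal A}\Gamma^{\mathrm T}\varepsilon)+(\eta^{\mathrm T}\otimes\Gamma_{\mathcal A,0})T^{-1}K^{\mathrm T}(w\otimes e). \tag{5}$$

A subscript $j$ will indicate the value at the $j$th observation.

**Theorem 3.** *In the setting of Theorem 2,*

$$n^{1/2}\operatorname{vec}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})=n^{-1/2}\sum_{j=1}^n\psi_j+o_p(1), \tag{6}$$

*and the same expansion holds for $\hat\beta_{\mathcal A,O}$. Both estimators therefore have the limiting distribution $N(0,V)$, with $V=\operatorname{var}(\psi)$. If $P_\Gamma\varepsilon$ and $Q_\Gamma\varepsilon$ are independent, as they are when $\varepsilon$ is normal, then*

$$V=\Sigma_X^{-1}\otimes\Gamma_{\mathcal A}\Omega\Gamma_{\mathcal A}^{\mathrm T}+(\eta^{\mathrm T}\otimes\Gamma_{\mathcal A,0})T^{-1}(\eta\otimes\Gamma_{\mathcal A,0}^{\mathrm T}). \tag{7}$$

Theorems 2 and 3 constitute the oracle property. The first term in (7) is the variance when the envelope is known. The second is the cost of estimating it, and $T^{-1}=(K^{\mathrm T}K)^{-1}$ is the usual covariance matrix of least squares coefficients.

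## 3. Discussion

The proof is short because $R$ vanishes at the true parameters. Its standardizing factors then need only be consistent, and their derivatives never have to be computed. In particular, no rate for $S_X$ is used, so two moments of $X$ suffice. The oracle needs no separate theory, because it solves the same normal equations as the penalized estimator.

We have kept $r$ fixed. Theorems 5 and 6 of Su et al. (2016) let $r$ grow and concern a different estimator, built from two separately regularized inverse covariance matrices. The relation $S_Y=S+bS_Xb^{\mathrm T}$ need not survive that regularization, and those results are not treated here. Nor do we claim that a particular algorithm finds a global minimizer.

## Appendix. Proofs

*Proof of Proposition 1.* Both sides depend only on $\operatorname{span}(G)$, so take $[G,H]$ orthogonal. Put $B=[SG(G^{\mathrm T}SG)^{-1/2},\,bS_X^{1/2}]$, so that $R=S^{-1/2}HH^{\mathrm T}B$. The Schur complement

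$$W=H^{\mathrm T}SH-H^{\mathrm T}SG(G^{\mathrm T}SG)^{-1}G^{\mathrm T}SH$$

satisfies $|S|=|G^{\mathrm T}SG|\,|W|$ and $W^{-1}=H^{\mathrm T}S^{-1}H$. Since $S_Y=S+bS_Xb^{\mathrm T}$, we have $H^{\mathrm T}S_YH=W+H^{\mathrm T}BB^{\mathrm T}H$. By (3),

$$\frac{|S_Y|}{|S|}\exp\{L(G)\}=\frac{|H^{\mathrm T}S_YH|}{|W|}=|I_{r-u}+H^{\mathrm T}S^{-1}HH^{\mathrm T}BB^{\mathrm T}H|=|I_r+RR^{\mathrm T}|.$$

The last step is $|I+U_1U_2|=|I+U_2U_1|$ with $U_1=H^{\mathrm T}S^{-1/2}$. □

*Proof of Proposition 2.* (a) If $M(D)=0$, then $D\Omega=\Sigma D$ and $D\eta=0$. So the null space $\mathcal N$ of $D$ is invariant under $\Omega$ and contains $\operatorname{span}(\eta)$. By (2), $\Gamma\mathcal N$ is invariant under $\Sigma$ and contains $\operatorname{span}(\beta)$. Minimality of the envelope forces $\mathcal N=\mathbb R^u$, that is, $D=0$.

(b) By (a), $\|D\|\le C\|M(D)\|$ for some $C$ and all $D$. Apply this to $D=Q_G\Gamma$, for which

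$$D\Omega-\Sigma D=(Q_G\Sigma-\Sigma Q_G)\Gamma=(Q_G\Sigma P_G-P_G\Sigma Q_G)\Gamma,\qquad D\eta=Q_G\beta.$$

(c) Expanding the square gives

$$\|M(D)\|^2=\operatorname{tr}\{D^{\mathrm T}\Sigma^{-1}D(\eta\Sigma_X\eta^{\mathrm T}+\Omega)\}+\operatorname{tr}(D^{\mathrm T}\Sigma D\Omega^{-1})-2\operatorname{tr}(D^{\mathrm T}D).$$

Now $\Phi^{\mathrm T}\Phi=I_{q-u}$ and $\Phi^{\mathrm T}\Sigma\Phi=\tilde\Omega_{0,\mathcal A}$. Because the envelope reduces $\Sigma$, the matrix $\Phi^{\mathrm T}\Sigma^{-1}\Phi$ is the upper left block of $\tilde\Omega_0^{-1}$, namely $\tilde\Omega_{0,\mathcal A|\mathcal I}^{-1}$. Taking $D=\Phi Z$ yields $\|K\operatorname{vec}(Z)\|^2=\operatorname{vec}(Z)^{\mathrm T}T\operatorname{vec}(Z)$. By (a), this is positive unless $Z=0$. □

The remaining proofs use the standard least squares expansions

$$b-\beta=\frac1n\sum_j\varepsilon_j(X_j-\mu_X)^{\mathrm T}\Sigma_X^{-1}+o_p(n^{-1/2}),\qquad S=\frac1n\sum_j\varepsilon_j\varepsilon_j^{\mathrm T}+O_p(n^{-1}). \tag{A1}$$

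In sample covariance notation, these follow from $b-\beta=S_{\varepsilon X}S_X^{-1}$ and $S=S_\varepsilon-S_{\varepsilon X}S_X^{-1}S_{\varepsilon X}^{\mathrm T}$, since $S_X\to\Sigma_X$ in probability and $\bar\varepsilon$, $\bar X-\mu_X$ and $S_{\varepsilon X}$ are $O_p(n^{-1/2})$.

*Proof of Theorem 1.* Let $\delta_n=\|S-\Sigma\|+\|b-\beta\|+\lambda_{\max,n}$, which is $O_p(n^{-1/2})$ by (A1) and the hypotheses. With probability tending to 1, $\delta_n\le1$ and the eigenvalues of $S$ and $S_X$ lie in a fixed compact subset of $(0,\infty)$. We argue on this event. The letter $C$ denotes nonrandom constants that do not depend on $n$, $G$ or $A$.

Since $Q_\Gamma\Sigma\Gamma=0$ and $Q_\Gamma\beta=0$, we have $\|R(\Gamma)\|\le C\delta_n$. For $G$ with orthonormal columns,

$$Q_G[SG,\,b]=S^{1/2}R(G)\operatorname{diag}\{(G^{\mathrm T}SG)^{1/2},\,S_X^{-1/2}\}.$$

Proposition 2(b) therefore gives, for every subspace of dimension $u$,

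$$d(G)\le C\{\|R(G)\|+\delta_n\}. \tag{A2}$$

Next, $[-A,I]G_A=0$, so $(A^*-A)\Gamma_1=[-A,I]\Gamma=[-A,I]Q_{G_A}\Gamma$. Hence $\|A-A^*\|\le C(1+\|A-A^*\|)\,d(G_A)$, and so

$$\min(1,\|A-A^*\|)\le C\,d(G_A). \tag{A3}$$

Suppose now that $f(A)\le f(A^*)$, and put $G=G_A$. The difference $\|a_i^*\|-\|a_i\|$ is at most $\min(\|a_i^*\|,\|a_i-a_i^*\|)$, which is zero for $i>q-u$. By (A3), $J(A^*)-J(A)\le C\lambda_{\max,n}d(G)$, and thus

$$L(G)-L(\Gamma)\le C\delta_nd(G). \tag{A4}$$

A basis $G$ of the oracle subspace also satisfies (A4), because the left side is then nonpositive. In either case, Proposition 1 and (4) give

$$\log\{1+\|R(G)\|^2\}\le C\delta_n\{\delta_n+d(G)\}.$$

The right side is bounded, since $d(G)\le u^{1/2}$, so exponentiating gives $\|R(G)\|^2\le C\delta_n\{\delta_n+d(G)\}$. By (A2), $d(G)^2\le C\delta_n\{\delta_n+d(G)\}$, whence $d(G)\le C\delta_n$.

This proves the claim for $\hat P_O$. By (A3), once $\delta_n$ is small enough, the nonempty closed set $\{A:f(A)\le f(A^*)\}$ lies within $C\delta_n$ of $A^*$. So the continuous function $f$ attains its minimum, and $\hat A$ and $\hat P$ have the stated rate for every minimizer. Finally, $\hat\beta-\beta=\hat P(b-\beta)+(\hat P-P_\Gamma)\beta=O_p(n^{-1/2})$. □

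Theorems 2 and 3 rest on a single linearization. Let $P$ be a random orthogonal projection of rank $u$ with $P-P_\Gamma=O_p(n^{-1/2})$. With probability tending to 1, its range has the basis

$$\hat G=P\Gamma(\Gamma^{\mathrm T}P\Gamma)^{-1}=\Gamma+\hat D,\qquad \Gamma^{\mathrm T}\hat D=0,\qquad \hat D=O_p(n^{-1/2}).$$

**Lemma A1.** *Suppose that $E\|\varepsilon\|^4<\infty$. Then $\nabla L(\hat G)=O_p(n^{-1/2})$ and, for each fixed $D$ with $\Gamma^{\mathrm T}D=0$,*

$$\langle\nabla L(\hat G),D\rangle=-2\langle R(\Gamma)-M(\hat D),\,M(D)\rangle+o_p(n^{-1/2}). \tag{A5}$$

*Moreover,*

$$Pb-\beta=P_\Gamma(b-\beta)+\hat D\eta+o_p(n^{-1/2}). \tag{A6}$$

*Proof of Lemma A1.* If $\Gamma^{\mathrm T}D=0$, then

$$P_{\Gamma+D}=(\Gamma+D)(I_u+D^{\mathrm T}D)^{-1}(\Gamma+D)^{\mathrm T}=P_\Gamma+D\Gamma^{\mathrm T}+\Gamma D^{\mathrm T}+O(\|D\|^2).$$

This gives (A6). It also shows that $Q_G\Sigma G$ and $Q_G\beta$ have derivatives $\Sigma D-D\Omega$ and $-D\eta$ at $G=\Gamma$ in the direction $D$. Both functions vanish at $\Gamma$. So, by the product rule, when $(S,b,S_X)=(\Sigma,\beta,\Sigma_X)$ the derivative of $R$ at $\Gamma$ in the direction $D$ is $-M(D)$.

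Near $(\Gamma,\Sigma,\beta,\Sigma_X)$, the matrix $R$ is a continuously differentiable function of $(G,S,b,S_X)$. Its derivative in $G$, denoted by $\dot R_G$, therefore converges in probability to the population derivative at $\Gamma$, uniformly for $G$ on the segment from $\Gamma$ to $\hat G$. Since $R(\Gamma)=O_p(n^{-1/2})$ by (A1),

$$\hat R=R(\hat G)=R(\Gamma)-M(\hat D)+o_p(n^{-1/2})=O_p(n^{-1/2}).$$

By Proposition 1, for every $D\in\mathbb R^{r\times u}$,

$$\langle\nabla L(\hat G),D\rangle=2\langle(I_r+\hat R\hat R^{\mathrm T})^{-1}\hat R,\ \dot R_{\hat G}(D)\rangle,$$

which is $O_p(n^{-1/2})$. When $\Gamma^{\mathrm T}D=0$ we have $\dot R_{\hat G}(D)=-M(D)+o_p(1)$, and (A5) follows. □

*Proof of Theorem 2.* By (A3), $\hat A\to A^*$ in probability. So the rows with $i\le q-u$ are nonzero with probability tending to 1.

Apply Lemma A1 with $P=\hat P$. Then $\hat G=G_{\hat A}\hat G_1$, where the top block $\hat G_1$ tends to $\Gamma_1$ in probability. As $L(G_A)=L(G_A\hat G_1)$, the gradient of $A\mapsto L(G_A)$ at $\hat A$ has norm $g_n=O_p(n^{-1/2})$. If $\hat a_i\ne0$, then $f$ is differentiable in $a_i$ at $\hat A$, and stationarity makes the $i$th row of that gradient equal to $-\lambda_i\hat a_i^{\mathrm T}/\|\hat a_i\|$. Hence

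$$\operatorname{pr}(\hat a_i\ne0\text{ for some }i>q-u)\le\operatorname{pr}(\lambda_{\min,n}\le g_n)\to0.\qquad\square$$

*Proof of Theorem 3.* Apply Lemma A1 with $P=\hat P$ or $P=\hat P_O$. With probability tending to 1, the last $r-q$ rows of $\hat G$ vanish, by Theorem 2 in the first case and by definition in the second. Since $\Gamma^{\mathrm T}\hat D=0$, we can then write $\hat D=\Phi\hat Z$.

Fix $Z\in\mathbb R^{(q-u)\times u}$ and consider the curve $\hat G+t\Phi Z$, whose last $r-q$ rows stay zero. For the oracle, $L$ has a minimum along this curve at $t=0$. For the penalized estimator, write the span of the curve near $t=0$ as $\operatorname{span}(G_{A(t)})$. Then $A(0)=\hat A$, $A'(0)=O_p(1)$, and only the first $q-u$ rows of $A(t)$ move. These rows are nonzero, so $J\{A(t)\}$ has derivative $O_p(\lambda_{\max,n})$ at $t=0$, where $f\{A(t)\}$ has a local minimum.

In both cases, therefore, $\langle\nabla L(\hat G),\Phi Z\rangle=o_p(n^{-1/2})$. Letting $Z$ run through a basis in (A5) gives the normal equations

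$$K^{\mathrm T}K\operatorname{vec}(\hat Z)=K^{\mathrm T}\operatorname{vec}\{R(\Gamma)\}+o_p(n^{-1/2}).$$

By (A1), $R(\Gamma)=n^{-1}\sum_je_jw_j^{\mathrm T}+o_p(n^{-1/2})$. So Proposition 2(c) gives

$$\operatorname{vec}(\hat Z)=T^{-1}K^{\mathrm T}\,\frac1n\sum_jw_j\otimes e_j+o_p(n^{-1/2}).$$

Substituting this and (A1) into the first $q$ rows of (A6) proves (6) for both estimators. The vector $\psi$ has mean zero, because $Q_\Gamma\Sigma\Gamma=0$ and $X$ is independent of $\varepsilon$. It has finite variance by that independence and $E\|\varepsilon\|^4<\infty$. The central limit theorem gives the limit $N(0,V)$.

Suppose finally that $P_\Gamma\varepsilon$ and $Q_\Gamma\varepsilon$ are independent. Then $e$ has mean zero and is independent of $w$. The first term of (5) is a function of $w$, so it is uncorrelated with the second, and its variance is $\Sigma_X^{-1}\otimes\Gamma_{\mathcal A}\Omega\Gamma_{\mathcal A}^{\mathrm T}$. Also, $\operatorname{var}(w\otimes e)=I_{u+p}\otimes Q_\Gamma$. Since $Q_\Gamma M(\Phi Z)=M(\Phi Z)$, we have $(I_{u+p}\otimes Q_\Gamma)K=K$. Thus $K^{\mathrm T}(w\otimes e)$ has variance $K^{\mathrm T}K=T$, which gives (7). □
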